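# The Backlog Cost of Convergence Time in Distributed Control of Stochastic Wireless Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A distributed implementation of the Maximum Differential Backlog (MDB) policy needs time to compute its transmission powers. This time is known to cost no throughput. We determine its cost in backlog when the load approaches, with margin $\varepsilon$, a smooth and positively curved point of the rate region, as in CDMA networks with one queue per link. Arrivals are bounded and i.i.d. with nonsingular covariance. The queues are sampled every $T$ time units, and the rates are updated by a smooth, linearly convergent ascent algorithm that satisfies a spectral nondegeneracy condition. When $\varepsilon T$ has a finite positive limit, we obtain the exact limit law of the stationary backlog. The law has a hard floor proportional to $T$, located where the loop formed by the queues and the algorithm loses linear stability. When $\varepsilon T\to\infty$ and $\varepsilon\log T\to0$, the backlog concentrates at this floor, under two further conditions on the algorithm. For algorithms that contract all error directions equally, the law has a closed form outside two exceptional parameter values. It shows that, at equal time per iteration, waiting for convergence before resampling raises the floor. Finally, if two traffic types of unequal rates share a link, the backlog is at least of order $T/\sqrt\varepsilon$ for large $T$.

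## I. Introduction

The MDB (backpressure) policy of Tassiulas and Ephremides [1] stabilizes every load in the interior of the stability region. In a network with power control [2], each of its decisions is a network-wide optimization. Xi and Yeh [3] solved this optimization for CDMA networks by distributed gradient iterations. They proved that throughput optimality survives any finite convergence time $T$. They also compared their scheme by simulation with that of Giannoulis et al. [4], which resamples the queues after every iteration.

Throughput optimality cannot distinguish these schemes, or a fast algorithm from a slow one. For that one needs the backlog, which determines delay by Little's law. Policies with outdated or infrequent decisions are treated by Lyapunov bounds in [5]–[7]. At distance $\varepsilon$ from capacity, the usual quadratic argument gives a backlog of $O(T/\varepsilon)$.

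Exact heavy-traffic results for MDB are available for polyhedral rate regions [8]–[11]. The closest ones concern input-queued switches with low-complexity schedulers [12] or reconfiguration delay [13]. Huang and Neely [14] showed, in a related optimization setting, that smooth problems have larger queue fluctuations than polyhedral ones. We know of no exact result for a power-controlled network whose convergence time is long enough to affect the backlog.

We give such a result at a positively curved boundary point, for the arrivals of Section II and the smooth, linearly convergent algorithms of Section III. MDB responds only to the direction of the queue vector, so its feedback gain is inversely proportional to the backlog. If the backlog is below a certain multiple $w^*T$ of the sampling period, the gain is too high and the powers oscillate. Oscillation on a curved boundary wastes capacity, and the backlog grows until the loop is stable again.

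Theorem 1 turns this mechanism into a limit law when $\varepsilon T\to\tau\in(0,\infty)$ and the loss of stability is nondegenerate. Under further conditions it also covers $\varepsilon T\to\infty$, where the leading term of the backlog depends on neither $\varepsilon$ nor the arrival covariance. Theorem 2 evaluates the law for isotropic algorithms, apart from two exceptional parameter values, and yields a comparison of the two resampling strategies. Theorem 3 shows that a link shared by two traffic types of unequal rates changes the order of the backlog, so the curvature assumption cannot simply be dropped.

Several ingredients have precedents. Conditions linking gain and delay are classical in congestion control [15], [16]. The tendency of gradient descent to settle at its own stability threshold is called the *edge of stability* in machine learning [17], and the restoring mechanism is analyzed in [18], [19]. We use stationary drift identities as in [10], a two-trajectory coupling like the one used for saddle points in [20], and a standard normal-form correction [21].

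Section II describes the network and Section III the algorithms. Section IV contains the main theorem, and Section V compares MDB schemes. Longer proofs are in the Appendix.

## II. Network Model and Rate Region

### A. Model of Stochastic Wireless Networks

There are $M\ge2$ queues. The virtual service rate of a queue is its outgoing rate minus its incoming rate from other queues. The feasible vectors of virtual rates form a compact convex set $\mathcal C\subset\mathbb R^M$.

Time is divided into slots of integer length $T$. Let $R[t]\in\mathcal C$ be the average rate vector in slot $t$, and let $B[t]$ be the exogenous arrivals. The backlog obeys

$$U[t+1]=\big(U[t]-TR[t]+B[t]\big)^+ .\tag{1}$$

This is the recursion of [3] taken with equality. Traffic may be served in its slot of arrival, and a link that is short of data sends null bits.

Write $h(u)=\max_{r\in\mathcal C}u\cdot r$, and let $R^*(u)$ be a maximizer. The ideal MDB policy uses the rates $R^*(U)$.

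### B. Heavy Traffic at a Curved Boundary Point

Fix $p\in\partial\mathcal C$. We assume that $\partial\mathcal C$ is smooth near $p$, with positive principal curvatures, and that the outer unit normal $c$ at $p$ has positive entries. Put $z_\perp=z-(c\cdot z)c$.

Let $H$ be the Hessian of $h$ at $c$, restricted to $c^\perp$. Its eigenvalues $\rho_1\ge\dots\ge\rho_{M-1}>0$ are the principal radii of curvature at $p$. Let $e_j$ be corresponding orthonormal eigenvectors.

Each $B[t]$ is the sum of the arrivals in $T$ time units. These are i.i.d. nonnegative vectors, bounded uniformly in $\varepsilon$. Their mean is $p-\varepsilon v$, where $v$ is fixed and $c\cdot v=1$. Their covariance tends to a positive definite matrix $\Sigma$ as $\varepsilon\to0$. Set

$$\sigma^2=c\cdot\Sigma c,\qquad \sigma_j^2=e_j\cdot\Sigma e_j .$$

Throughout, $|\cdot|$ is the Euclidean norm. The positive constants $k,K$ may change from line to line but do not depend on $\varepsilon$ or $T$.

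Define the *loss* $\ell(r)=c\cdot(p-r)$, and let $f(u)=h(u)-u\cdot p$. For $\theta$ in a bounded subset of $c^\perp$, Taylor expansion near $p$ and compactness away from $p$ give

$$\begin{aligned}&\ell(r)\ge k|r-p|^2\quad(r\in\mathcal C),&&\ell(r)\le K|r-p|^2\quad(r\in\partial\mathcal C),\\&f(c+\theta)\ge k|\theta|^2,&&|R^*(c+\theta)-p|\le K|\theta|.\end{aligned}\tag{2}$$

These assumptions hold in the high-SINR CDMA model of [3] with one queue per link.

**Lemma 1.** *Let the link rates satisfy $0\le R_i\le\log\big(P_i/(n_i+\sum_{j\ne i}G_{ij}P_j)\big)$, with all $n_i,G_{ij}>0$ and a power budget at each node. Suppose each link serves one queue and forwards to a fixed next queue or to the destination, without cycles. Then the assumptions on $p$ hold wherever all link rates are positive and the least power vector supporting them exhausts exactly one budget.*

*Proof:* The least power vector supporting $R$ is the Neumann series

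$$P_i(R)=\sum_{i=i_0,i_1,\dots,i_m}G_{i_0i_1}\cdots G_{i_{m-1}i_m}\,n_{i_m}\,e^{R_{i_0}+\dots+R_{i_m}},$$

taken over walks starting at $i$. The total power of a node is therefore a positive sum of exponentials of linear forms. The walks $(i)$ and $(i,j)$ already give forms spanning $\mathbb R^M$. So this function is analytic where it is finite, with positive gradient and positive definite Hessian. This proves the claim for link rates.

Virtual rates are an invertible linear image of link rates. Each entry of their normal is proportional to the sum of the entries of the link normal along the remaining route, and is therefore positive. ∎

## III. Distributed Maximum Differential Backlog Control

### A. Iterative Algorithms

At the start of slot $t$, some rate vector $r[t]\in\partial\mathcal C$ is in force. The nodes sample the queues and run an optimization algorithm with weights $u=U[t]/|U[t]|$. If $U[t]=0$, we take $u=(1,0,\dots,0)$. The algorithm determines the average rates during the slot and the rates at its end:

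$$R[t]=\Psi(u,r[t])\in\mathcal C,\qquad r[t+1]=\Phi(u,r[t])\in\partial\mathcal C .$$

The maps $\Psi,\Phi$ are measurable and do not depend on $\varepsilon$ or $T$. Let $g(u,r)=h(u)-u\cdot r$ be the optimality gap. We make three assumptions.

**(S1) Ascent and linear convergence.** There is $\kappa_0<1$ such that $g(u,\Psi(u,r))\le g(u,r)$ and $g(u,\Phi(u,r))\le\kappa_0\,g(u,r)$ for all $(u,r)$.

**(S2) An endpoint is used.** Either $\ell(\Psi(u,r))\ge k\ell(r)$ for all $(u,r)$, or $\ell(\Psi(u,r))\ge k\ell(\Phi(u,r))$ for all $(u,r)$.

**(S3) Local smoothness.** $\Psi$ and $\Phi$ are smooth near $(c,p)$.

Condition (S2) holds if the initial rates, or the final rates, are in force for a fixed fraction of every slot. The analysis in [3] assumes monotone ascent and exact convergence within a slot, which is (S1) with $\kappa_0=0$.

One example is *sample-and-hold*, where $\Psi=\Phi=R^*(u)$. For another, let $\mathcal I_u:\partial\mathcal C\to\partial\mathcal C$ be an iteration that is smooth near $(c,p)$ and reduces the gap by a fixed factor. The *$n$-step algorithm* is

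$$\Phi=\mathcal I_u^{\,n}(r),\qquad\Psi=\frac1n\sum_{j=0}^{n-1}\mathcal I_u^{\,j}(r).$$

The case $n=1$ is the resampling strategy of [4]. Large $n$ corresponds to that of [3].

The pair $(U[t],r[t])$ is a Markov chain, and our results concern any stationary version of it. The proofs use stationarity only to discard initial conditions, telescope increments and shift finite windows. They therefore apply also to long-run time averages from a fixed state, with the horizon sent to infinity before $\varepsilon\to0$.

### B. Linearization and the Edge

Describe the weights by $\theta=u_\perp/(c\cdot u)$. Describe $r\in\partial\mathcal C$ by $x=(r-p)_\perp$ when $r$ is in a small fixed neighborhood of $p$, and let $x$ be a fixed unit vector otherwise. Then $\Theta=(\theta,x)$ is bounded, and $|x|$ is comparable to $|r-p|$.

For $u$ near $c$, (S1) implies that both maps fix $R^*(u)=p+H\theta+O(|\theta|^2)$. Hence there are matrices $N,\Gamma$ and a quadratic form $L\ge0$ such that

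$$\begin{aligned}(\Phi-p)_\perp&=H\theta+N(x-H\theta)+O(|\Theta|^2),\\(\Psi-p)_\perp&=H\theta+\Gamma(x-H\theta)+O(|\Theta|^2),\\ \ell(\Psi)&=L(\Theta)+O(|\Theta|^3).\end{aligned}\tag{3}$$

Thus $N$ gives the error left at the end of a slot, and $\Gamma$ gives the average error during it. On $\partial\mathcal C$ we have $\ell(r)=\frac12x\cdot H^{-1}x+O(|x|^3)$. So (S1) with $u=c$ shows that $N$ is a strict contraction in the $H^{-1}$ norm. In particular, $I-N$ is invertible.

When $U\approx Twc$, the linear part of the evolution of $\Theta$ is

$$A_w=\begin{pmatrix}I-(I-\Gamma)H/w&-\Gamma/w\\(I-N)H&N\end{pmatrix}.$$

Call $A_w$ *stable* if its spectral radius is below one, and *unstable* if it exceeds one.

**Definition 1.** The *edge* is $w^*=\sup\{w>0:A_w\text{ is not stable}\}$. It is *regular* if $0<w^*<\infty$ and the following hold.

1. In a basis independent of $w$, the matrix $A_w$ is a direct sum of one or more blocks. In each block, every eigenvalue $z$ of modulus one at $w^*$ is simple and has $d|z|/dw<0$ there.
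2. No three eigenvalues of $A_{w^*}$, with repetition allowed, have product $1$.

For $w>w^*$ and $\xi\sim\mathcal N(0,\Sigma)$, define

$$\lambda(w)=\sum_{j\ge0}\mathbb E\,L\big(A_w^j(\xi_\perp/w,\,0)\big).\tag{4}$$

This is the stationary mean of $L$ for the linear recursion $\Theta\mapsto A_w\Theta+(\xi_\perp/w,0)$.

## IV. Backlog of the Iterative Maximum Differential Backlog Policy

### A. The Limit Law

**Theorem 1.** *Assume the model of Section II, conditions (S1)–(S3), and a regular edge. Let $\varepsilon\to0$ and $\varepsilon T\to\tau$.*

*(a) If $0<\tau<\infty$, then $U/T$ converges in distribution to $Wc$, where $W$ has density proportional to*

$$\exp\Big(-\frac{2\tau w}{\sigma^2}+\frac2{\sigma^2}\int_{w^*+1}^w\lambda(s)\,ds\Big),\qquad w>w^*.\tag{5}$$

*(b) Let $\tau=\infty$ and $\varepsilon\log T\to0$. Suppose that $A_w$ is unstable for all $0<w<w^*$, and that either $I-\Gamma$ is invertible or $\Psi(u,r)\equiv r$. Then $U/T\to w^*c$ in probability.*

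*In both cases $\mathbb EU/T$ converges to the mean of the limit, and $\mathbb E\,\ell(R[t])/\varepsilon\to1$.*

The last assertion says that fluctuations of the rates consume asymptotically the whole capacity margin.

*Two-Dimensional Heuristic:* Take two queues and sample-and-hold. Then $\theta$ evolves approximately as $\theta\mapsto(1-\rho_1/w)\theta$ plus noise, so $w^*=\rho_1/2$. Above this level, $\theta$ has variance $\sigma_1^2/(T\rho_1(2w-\rho_1))$. The resulting mean loss is $\sigma_1^2/(4T(w-w^*))$, which repels $w$ from the edge.

This calculation breaks down near $w^*$, where the variance diverges. Large bursts of oscillation occurring once every $1/\varepsilon$ slots would be enough to change the limit law. The main task of the proof is to exclude them.

### B. Lyapunov Drift Bounds

Put $Q_t=U[t]/T$, $w_t=c\cdot Q_t$ and $\ell_t=\ell(R[t])$. Let $\Theta_t=(\theta_t,x_t)$ describe slot $t$, so that $Q_t=w_t(c+\theta_t)$. We omit $t$ when no confusion can arise. Equation (1) becomes

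$$Q_{t+1}=(Q_t+p-R[t]+\eta_t)^+,\qquad\eta_t=\xi_t/\sqrt T-\varepsilon v .$$

The $\eta_t$ are uniformly bounded. The centered vectors $\xi_t$ have uniformly bounded fourth moments, and they converge in law to $\mathcal N(0,\Sigma)$ as $\varepsilon\to0$ and $T\to\infty$. By (2) and (3),

$$w_{t+1}\ge w_t+\ell_t+c\cdot\eta_t,\qquad|Q_{t+1}-Q_t|\le K\sqrt{\ell_t}+|\eta_t|,\qquad\ell_t\le K|\Theta_t|^2.\tag{6}$$

The first relation is an equality unless the positive part truncates some queue. Truncation forces $|\theta_{t+1}|\ge\min_ic_i$.

The second inequality in (S1) gives

$$(1-\kappa_0)f(c+\theta_t)\le|\theta_t|\big(|r[t]-p|+|r[t+1]-p|\big)+\ell(r[t]).$$

By (2), it follows that $|\Theta_t|^2\le K\big(\ell(r[t])+\ell(r[t+1])\big)$. Then (S2) yields

$$|\Theta_t|^2\le K(\ell_{t-1}+\ell_t+\ell_{t+1}).\tag{7}$$

**Lemma 2.** *For small $\varepsilon$ and every $T$,*

$$\mathbb E\ell\le\varepsilon,\qquad\mathbb E|\Theta|^2\le K\varepsilon,\qquad\mathbb E|U|\le K(T+1/\varepsilon).$$

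*If $\varepsilon T$ is bounded away from zero, then also $\mathbb Ew^2\le K$.*

The proof is in Appendix A. It does not use regularity of the edge.

For the rest of this section, assume the hypotheses of Theorem 1, with $1/\tau=0$ in case (b). Then $\mathbb E|\eta|^3=O(\varepsilon^{3/2})$. In particular, $\mathbb P(|\eta|>\delta)=o(\varepsilon)$ for each $\delta>0$. By Lemma 2, we may pass to a subsequence along which the law of $w$ converges to a probability measure $\pi$ on $[0,\infty)$.

### C. Geometric Analysis Near the Edge

**Lemma 3.** *If $w^\circ>0$ and $A_{w^\circ}$ is unstable, then $\pi$ vanishes on a neighborhood of $w^\circ$. In case (b), the same holds for $w^\circ=0$.*

The proof is in Appendix B. We next show that the levels below the edge carry neither probability nor loss.

**Lemma 4.** *For every $b<w^*$, we have $\pi([0,b])=0$ and $\mathbb E[\ell;\,w\le b]=o(\varepsilon)$.*

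*Proof:* By Definition 1, $A_w$ is unstable just below $w^*$. By Lemma 3, we may increase $b$ so that $\pi((b,w^*))=0$.

Choose $b<b_1<b_2<w^*$ and a smooth $\chi\ge0$ that equals $e^{\Lambda w}$ on $(-\infty,b_1]$ and vanishes on $[b_2,\infty)$. Take $\Lambda=4\tau/\sigma^2$ in case (a) and $\Lambda=1$ in case (b). Let $\varphi(w)=\int_{-\infty}^w\chi$. Since $\varphi$ is nondecreasing, stationarity and (6) give

$$0\ge\mathbb E[\varphi(w+\ell)-\varphi(w)]+\mathbb E[\varphi(w+\ell+c\cdot\eta)-\varphi(w+\ell)].$$

The first term is at least $k\,\mathbb E[\ell;w\le b]$, because $\ell$ is bounded. In the second, $\eta$ is independent of $w+\ell$, whose law tends to $\pi$. By Taylor's formula, the second term divided by $\varepsilon$ tends to

$$\int\Big(\frac{\sigma^2}{2\tau}\chi'-\chi\Big)d\pi .$$

In case (a) this equals $\int_{[0,b]}\chi\,d\pi\ge0$, and both conclusions follow. In case (b), Lemma 3 already gives $\pi([0,w^*))=0$. The integral is then zero, and the bound on the loss follows. ∎

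The next lemma excludes bursts.

**Lemma 5.** *For all $b,\delta>0$, we have $\mathbb P(|\Theta|>\delta,\ w\le b)=o(\varepsilon)$. Consequently $\mathbb E[|\Theta|^3;\,w\le b]=o(\varepsilon)$.*

*Proof:* The second claim follows from the first and Lemma 2. Suppose the first fails.

*Step 1: a noise-free history.* Fix $n$. By Lemma 4, the following hold for all $|t|\le n$, outside an event of probability $o(\varepsilon)$:

$$|\eta_t|\le1/n,\qquad\text{and}\qquad\ell_t\le1/n\ \text{ or }\ w_t\ge w^*-1/n .$$

So for each $n$ there is a sample path, at some $\varepsilon$, that has these properties and also $|\Theta_0|>\delta$ and $w_0\le b$. Take a coordinatewise limit of $(w_t,\Theta_t,\ell_t)$ along a subsequence as $n\to\infty$. The limit satisfies (7), $|\Theta_0|\ge\delta$, $w_0\le b$, and

$$\ell_t\le w_{t+1}-w_t\le K\sqrt{\ell_t},\qquad\ell_t=0\ \text{ whenever }w_t<w^* .$$

If some $w_t$ were below $w^*$, these relations would force $\ell\equiv0$, contradicting (7) at $t=0$. Hence $w_t$ decreases to a limit $w_{-\infty}\ge w^*$ as $t\to-\infty$. Moreover $\sum_{t<0}\ell_t\le b$, so

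$$\sum_{t<0}|\Theta_t|^2<\infty.\tag{8}$$

When $\Theta_t$ is small there is no truncation, and the limit obeys

$$w_{t+1}=w_t+O(|\Theta_t|^2),\qquad\Theta_{t+1}=A_{w_t}\Theta_t+D_{w_t}(\Theta_t)+O(|\Theta_t|^3).\tag{9}$$

Here $D_w$ is a homogeneous quadratic map, smooth in $w$. The value $\Theta=0$ is absorbing, so $\Theta_t\ne0$ for all $t\le0$.

*Step 2: the history must start at the edge.* If $w_{-\infty}>w^*$, then $A_{w_{-\infty}}$ strictly contracts some norm. By (9), this norm of $\Theta_t$ is decreasing in $t$ for all sufficiently negative $t$. That contradicts (8). Hence $w_{-\infty}=w^*$.

*Step 3: it cannot start at the edge.* For $w$ near $w^*$, let $\Pi_j(w)$ be the blockwise spectral projections onto the eigenvalues that reach the unit circle at $w^*$. Let $\Pi_s(w)$ be the complementary projection. All of these are smooth in $w$.

Choose a positive definite form $V^s$ that $A_{w^*}$ strictly contracts on the range of $\Pi_s(w^*)$. Set

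$$V_w(\Theta)=\sum_j|\Pi_j(w)\Theta|^2+V^s(\Pi_s(w)\Theta).$$

This form is positive definite. For small $d=w-w^*\ge0$, part 1 of Definition 1 gives

$$V_w(A_w\Theta)\le(1-kd)V_w(\Theta).$$

Combining this with (9), and writing $d_t=w_t-w^*$, we get

$$V_{w_{t+1}}(\Theta_{t+1})\le(1-kd_t)V_{w_t}(\Theta_t)+C_3(\Theta_t)+K\big(d_t|\Theta_t|^3+|\Theta_t|^4\big)$$

for a fixed cubic form $C_3$.

On cubic forms, the operator $P\mapsto P\circ A_{w^*}$ has as its eigenvalues the triple products of eigenvalues of $A_{w^*}$. By part 2 of Definition 1, there is therefore a cubic form $P$ with

$$P\circ A_{w^*}-P=-C_3 .$$

Let $\hat V_t=V_{w_t}(\Theta_t)+P(\Theta_t)$. For sufficiently negative $t$, this is comparable to $|\Theta_t|^2$. In its increment the cubic terms cancel, and $Kd_t|\Theta_t|^3$ is absorbed by $kd_tV_{w_t}(\Theta_t)$. Thus, for all $t$ below some $t_0<0$,

$$\hat V_{t+1}\le(1+K|\Theta_t|^2)\,\hat V_t .$$

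By (8), $\hat V_{t_0}\le K\hat V_t$ for all $t<t_0$. Letting $t\to-\infty$ gives $\Theta_{t_0}=0$, a contradiction. ∎

With bursts excluded, the loss above the edge can be computed from the linear system. Appendix C does this and completes the proof of Theorem 1.

## V. Comparison of MDB Schemes

### A. Closed-Form Laws

Call an algorithm *isotropic* if $N=\kappa I$ and $\Gamma=\gamma I$, with $\kappa\in[0,1)$ and $\gamma\in[0,1]$, and if

$$L(\Theta)=\tfrac12\big(\theta\cdot H\theta+2\gamma\,\theta\cdot d+\gamma_2\,d\cdot H^{-1}d\big),\qquad d=x-H\theta .$$

This describes rates that move along $\partial\mathcal C$ while all components of the error shrink by a common factor. The numbers $\kappa$, $\gamma$ and $\gamma_2$ are the final value, the mean and the mean square of that factor over a slot. Define

$$\mu_1=\frac{\gamma-\kappa}{1-\kappa},\qquad\mu_2=\frac12-\frac\gamma{1+\kappa},\qquad\mu_0=\frac{2(\gamma_2-\gamma^2)}{1-\kappa^2}-2\mu_1\mu_2 .$$

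**Theorem 2.** *Let an isotropic algorithm satisfy (S1)–(S3), and suppose that $\mu_1/(1-\kappa)\notin\{1/4,1/3\}$. Then the edge is regular,*

$$w^*=\rho_1\max(\mu_1,\mu_2)\ge\rho_1(1-\kappa)/4,$$

*and $A_w$ is unstable for all $0<w<w^*$. With $\beta=(\mu_0+\mu_1)/(\mu_1-\mu_2)$, the density (5) is proportional to*

$$e^{-2\tau w/\sigma^2}\prod_{j=1}^{M-1}\Big[(w-\mu_1\rho_j)^{\beta}(w-\mu_2\rho_j)^{1-\beta}\Big]^{\sigma_j^2/(2\sigma^2)} .\tag{10}$$

The proof is in Appendix D.

For sample-and-hold with $\Sigma=\sigma^2I$, the density is proportional to

$$e^{-2\tau w/\sigma^2}\sqrt{\det(wI-H/2)},\qquad w>\rho_1/2 .$$

For example, $M$ identical orthogonal Gaussian channels with one power budget have the region $\{R\ge0:\sum_ie^{R_i}\le\text{const}\}$. At its symmetric point, every $\rho_j$ equals $\sqrt M$. In the regime of Theorem 1(a), each queue then has mean

$$\frac T2+\frac{(M+1)\sigma^2}{4\sqrt M\,\varepsilon}+o(1/\varepsilon).$$

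With exact convergence ($\kappa=0$), the floor is $T\rho_1\max(\gamma,\frac12-\gamma)$. So for a fixed sampling period, an instantaneous algorithm does not give the lowest floor. A transient with $\gamma$ near $1/4$ nearly halves it.

Diagonally scaled gradient methods, such as those of [3], need not be isotropic. Suppose the linearized error map of one iteration is $I-SH^{-1}$, where $S$ is symmetric and $(4/n)H\prec S\preceq H$. Over $n$ iterations,

$$G=\Gamma H=\frac1n\sum_{j<n}(I-SH^{-1})^jH$$

is then symmetric and satisfies $0\preceq G\prec H/4$. Under the exact-convergence idealization of [3], the edge is again explicit.

**Proposition 1.** *Suppose $N=0$ and $G=\Gamma H$ is symmetric with $0\preceq G\prec H/4$. If the largest eigenvalue of $H/2-G$ is simple, then it equals $w^*$, the edge is regular, and the algorithm meets the conditions of Theorem 1(b).*

This is also proved in Appendix D.

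### B. MDB With and Without Convergence

Suppose one iteration takes $T_0$ time units and multiplies the error $x-H\theta$ by $q\in(0,1)$, to first order. One such iteration moves to $qr+(1-q)R^*(u)$ and then along $(1,\dots,1)$ as far as $\mathcal C$ allows.

Resampling after $n$ iterations gives an isotropic algorithm with

$$T=nT_0,\qquad\kappa=q^n,\qquad\gamma=\frac1n\sum_{j<n}q^j,\qquad\gamma_2=\frac1n\sum_{j<n}q^{2j}.$$

For $n=1$ we have $\Psi\equiv r$, and for $n\ge2$ we have $\gamma<1$. Substituting in Theorems 1(b) and 2 gives the following.

**Corollary 1.** *Fix $n$ and $q$ outside the exceptional cases of Theorem 2, which never include $n=1$. If $\varepsilon T_0\to\infty$ and $\varepsilon\log T_0\to0$, then $\mathbb EU/T_0\to F(n)\rho_1c$, where*

$$F(n)=\max\left\{\frac{\sum_{j<n}(j+1)q^j}{\sum_{j<n}q^j},\ \ \frac n2-\frac{1-q^n}{(1-q)(1+q^n)}\right\}.$$

*Here $F(1)=1$, $F(n)>1$ for $n\ge2$, and $F(n)/n\to1/2$ as $n\to\infty$.*

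In this regime, waiting for convergence multiplies every mean queue length by $F(n)$. For $q=0.9$ and $n=50$, the factor is about $15$. The simulations in [3] favor the convergent scheme, but they give it fifty iterations in the time the other scheme takes for one. Corollary 1 compares the schemes at equal time per iteration.

### C. Shared Links

Now let $\mathcal C$ be the rate region of $M$ single-hop links, with $p$ and $c$ as before. Suppose link 1 carries two traffic types in separate queues. Arrivals are bounded and i.i.d., the link totals have mean $p-\varepsilon v$, and the rates of the two types tend to $p',p''>0$.

Following the MDB rule, the weight of link 1 is the larger of its two sampled backlogs, and that queue is served for the whole slot. The region of the $M+1$ queues now has a flat direction.

**Theorem 3.** *If $p'\ne p''$ and the link rates are computed by an algorithm satisfying (S1)–(S3), then $\mathbb E|U|\ge kT/\sqrt\varepsilon$ for all small $\varepsilon$ and large $T$.*

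The proof is in Appendix E. When $T$ is of order $1/\varepsilon$, one shared link thus raises the backlog from order $\varepsilon^{-1}$ to at least order $\varepsilon^{-3/2}$.

## VI. Conclusion

At a positively curved boundary point, and for algorithms satisfying (S1)–(S3) with a regular edge, we have found the heavy-traffic backlog of iterative MDB when the sampling period is of order $1/\varepsilon$. The curvature of the rate region and the linearization of the algorithm set a floor. The arrival covariance and the second-order loss determine the distribution above it. Under the further conditions of Theorem 1(b), longer periods leave only the floor.

We have not treated irregular edges or exponentially long periods, and we have no upper bound matching Theorem 3. Conditions (S1)–(S3) must also be checked for each power control algorithm. In particular, we have not proved global linear convergence for the specific iterations of [3].

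## Appendix

### A. Proof of Lemma 2

A stationary sequence with bounded increments has mean increment zero. So (6) gives $\mathbb E\ell\le\varepsilon$, and (7) gives $\mathbb E|\Theta|^2\le K\varepsilon$.

Let $g_t=g(Q_t,r[t])$. Both $R^*(Q_{t+1})$ and $r[t+1]$ lie within $K|\Theta_{t+1}|$ of $p$. Hence (S1) gives

$$g_{t+1}=Q_{t+1}\cdot\big(R^*(Q_{t+1})-r[t+1]\big)\le\kappa_0g_t+K|Q_{t+1}-Q_t|\,|\Theta_{t+1}|.\tag{11}$$

In stationarity, therefore, $g_t\le K$ and $\mathbb Eg\le K(\varepsilon+1/T)$.

By (S1), $Q_t\cdot(R[t]-p)\ge f(Q_t)-g_t$. By (2), $2\varepsilon w|\theta\cdot v|\le\varepsilon w+f(Q)$ for small $\varepsilon$. Writing $\mathbb E_t$ for expectation given the history up to the start of slot $t$, we obtain

$$\mathbb E_t|Q_{t+1}|^2-|Q_t|^2\le-f(Q_t)-\varepsilon w_t+2g_t+K\big(|\Theta_t|^2+\varepsilon+1/T\big).\tag{12}$$

Since $c$ has positive entries, $w$ is comparable to $|Q|$. A stationary process with bounded increments and uniformly negative drift above some level has an exponential tail [22]. So all moments of $|Q|$ are finite. Taking means in (12) gives

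$$\mathbb Ef(Q)+\varepsilon\,\mathbb Ew\le K(\varepsilon+1/T),$$

which proves the bound on $\mathbb E|U|$.

Now suppose $1/T\le K\varepsilon$. The identity $g=f(Q)+w\ell(r)-w\theta\cdot(r-p)$ and (2) imply $w|\Theta|^2\le K(f(Q)+g)$. Hence $\mathbb E[w|\Theta|^2]\le K\varepsilon$. Multiplying (11) by $w_{t+1}\le w_t+K$ then gives $\mathbb E[wg]\le K\varepsilon$.

Finally,

$$|Q_{t+1}|^3-|Q_t|^3\le\tfrac32|Q_t|\big(|Q_{t+1}|^2-|Q_t|^2\big)+K(1+w_t)|Q_{t+1}-Q_t|^2 .$$

Taking means and using (12) gives $\varepsilon\,\mathbb Ew^2\le K\varepsilon$. ∎

### B. Proof of Lemma 3

Let $\mathcal K=\{|w-w^\circ|\le2\delta,\ |\Theta|\le\delta\}$.

*Claim.* There are $\delta>0$, $K_1$ and $q_1<1$ with the following property. For small $\varepsilon$ and any initial state, the probability of being in $\mathcal K$ at all times $0,\dots,n_1$ is at most $q_1$, where $n_1=\lceil K_1\log T\rceil$.

We first show that the claim implies the lemma. Fix $j$ and let $n=jn_1$, so that $n\varepsilon\to0$. By Lemma 2, the probability that $|\Theta_t|>\delta$ for some $0\le t\le n$ tends to zero. Outside that event there is no truncation, and $\max_{t\le n}|w_t-w_0|$ is bounded by a random variable of mean at most $2n\varepsilon+K\sqrt{n/T}\to0$. By the Markov property, $\pi((w^\circ-\delta,w^\circ+\delta))\le q_1^j$ for every $j$.

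To prove the claim, run two copies from the same state. Give them independent noises $\xi_0,\tilde\xi_0$ in slot $0$ and the same noise afterwards. Given the later noise, the copies are i.i.d. So the probability that both stay in $\mathcal K$ is at least the square of the probability that one does.

It now suffices to find a fixed nonempty open set $\mathcal O$ such that both copies cannot stay when $\xi_0-\tilde\xi_0\in\mathcal O$. By the central limit theorem, that event has probability bounded away from zero.

Suppose both stay, and let $\Delta$ denote differences between the copies. Then $\Delta Q_1=(\xi_0-\tilde\xi_0)/\sqrt T$ and $\Delta x_1=0$.

*The case $w^\circ>0$.* In the coordinates $(Q,x)$ the noise is additive. The noise-free map is smooth near $(w^\circ c,0)$, and its derivative $J$ there is similar to $\mathrm{diag}(1,A_{w^\circ})$.

Split a vector as $z^u+z^s$, according to eigenvalues of modulus greater than one and at most one. Choose norms with $\|Jz^u\|\ge\alpha_2\|z^u\|$ and $\|Jz^s\|\le\alpha_1\|z^s\|$, where $1<\alpha_1<\alpha_2$.

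Since $(I-N)H$ is invertible, the vectors $(\xi,0)$ and their images under $J$ span the whole space. So some $(\xi,0)$ has $z^u\ne0$. Let $\mathcal O$ be a neighborhood of that $\xi$ on which $\|z^u\|\ge b(1+\|z^s\|)$, for some $b>0$.

For small $\delta$, the difference between the copies evolves by matrices close to $J$. These preserve the cone $\|z^u\|\ge b\|z^s\|$ and multiply $\|z^u\|$ by at least $\alpha_1$ within it. After $K_1\log T$ slots the difference exceeds the diameter of $\mathcal K$, a contradiction.

*The case $w^\circ=0$.* Take $\mathcal O=\{\xi:|\xi_\perp|>1+|c\cdot\xi|\}$, and put $a_t=|\Delta\Theta_t|$. In this case, the constants $k,K$ do not depend on $\delta$. Since $Q_\perp=w\theta$, for $t\ge1$ we have

$$|\Delta Q_{t\perp}|\le2\delta(a_t+|\Delta w_t|),\qquad|\Delta w_{t+1}-\Delta w_t|\le K\delta a_t .$$

For $\delta\le1/4$, the first bound gives $a_1\ge|\Delta w_1|+T^{-1/2}$. Also $\Delta R[t]=\Delta Q_t-\Delta Q_{t+1}$. So whenever $|\Delta w_t|\le a_t$,

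$$|\Delta R[t]_\perp|\le K\delta(a_t+a_{t+1}),\qquad|\Delta R[t+1]_\perp|\le K\delta(a_t+a_{t+1}+a_{t+2}).\tag{13}$$

Suppose first that $I-\Gamma$ is invertible. By (3) and (S3), there is $b>0$ such that $|\Delta x_t|\le ba_t$ implies $|\Delta R[t]_\perp|\ge ka_t$. For small $\delta$, (13) then gives $a_{t+1}\ge ka_t/\delta$, while $|\Delta x_{t+1}|+|\Delta w_{t+1}|\le Ka_t$. So the conditions $|\Delta x|\le ba$ and $|\Delta w|\le a$ persist from $t=1$, and $a_t$ at least doubles in every slot.

Suppose instead that $\Psi\equiv r$. Then $\Delta R[t]_\perp=\Delta x_t$. Invertibility of $(I-N)H$ gives $a_t\le K(|\Delta x_t|+|\Delta x_{t+1}|)$. By (13), $\max(a_{t+1},a_{t+2})\ge ka_t/\delta$ for small $\delta$. At the time attaining this maximum, $|\Delta w|\le a$ holds again. So the difference at least doubles within every two slots.

In both situations the difference exceeds $2\delta$ within $K_1\log T$ slots, a contradiction. ∎

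### C. Proof of Theorem 1

*The mean loss above the edge.* Let $\chi$ be smooth with compact support in $(w^*,b)$, for some finite $b$. For $w>w^*$, define the quadratic form

$$Y_w=\sum_{j\ge0}L\circ A_w^j .$$

It is smooth in $w$ and satisfies $Y_w\circ A_w-Y_w=-L$. We set the mean increment of the bounded function $\chi(w)Y_w(\Theta)$ to zero.

Fix a small $\delta$. By Lemma 5, at a cost of $o(\varepsilon)$ we may assume that $|\eta_t|\le\delta$, and that $|\Theta_t|\le\delta$ if $w_t\le b$. If $w_t>b$ or $w_t<w^*/2$, then by (6) the function vanishes at both $t$ and $t+1$. Otherwise there is no truncation, and

$$w_{t+1}=w_t+O(|\Theta_t|^2+|\eta_t|),$$

$$\Theta_{t+1}=A_{w_t}\Theta_t+(\eta_{t\perp}/w_t,0)+O(|\Theta_t|^2+|\eta_t|^2).$$

The increment is therefore

$$\chi(w)\Big[Y_w\big(A_w\Theta+(\eta_\perp/w,0)\big)-Y_w(\Theta)\Big]+O\big(|\Theta|^3\mathbf 1_{\{w\le b\}}+|\eta|^3\big).$$

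The remainder has mean $o(\varepsilon)$ by Lemma 5. The term bilinear in $\Theta$ and $\eta$ has mean $O(\varepsilon\,\mathbb E|\Theta|)=o(\varepsilon)$. By (4), the term quadratic in $\eta$ has mean $T^{-1}\mathbb E[\chi(w)\lambda(w)]+o(\varepsilon)$. Since $\ell=L(\Theta)+O(|\Theta|^3)$, we conclude that

$$\varepsilon^{-1}\,\mathbb E[\chi(w)\ell]\longrightarrow\frac1\tau\int\chi\lambda\,d\pi.\tag{14}$$

*Flow balance.* Now let $\chi$ be smooth with compact support in $(0,b)$, and let $\varphi'=\chi$. By Lemma 5 applied at time $t+1$, truncation from a state with $w_t\le b$ has probability $o(\varepsilon)$. Expanding $\mathbb E[\varphi(w_{t+1})-\varphi(w_t)]=0$ as above gives

$$\varepsilon^{-1}\,\mathbb E[\chi(w)\ell]\longrightarrow\int\Big(\chi-\frac{\sigma^2}{2\tau}\chi'\Big)d\pi.\tag{15}$$

*Identification of the limit.* By Lemma 4, $\pi$ is carried by $[w^*,\infty)$.

In case (b), (14) and (15) give $\int\chi\,d\pi=0$ for every $\chi$ supported above $w^*$. So $\pi$ is the point mass at $w^*$.

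In case (a), (15) and $\mathbb E\ell\le\varepsilon$ give $|\int\chi'\,d\pi|\le K\sup|\chi|$. Thus the distributional derivative of $\pi$ on $(0,\infty)$ is a finite measure. It follows that $\pi$ has a density, and in particular no atom at $w^*$. On $(w^*,\infty)$, (14) and (15) say that

$$\tfrac12\sigma^2\,\pi'=(\lambda-\tau)\,\pi$$

in the sense of distributions. The solutions are the multiples of (5), and total mass one fixes the multiple.

All subsequential limits therefore agree. Since $U/T=w(c+\theta)$, with $\mathbb Ew^2\le K$ and $\mathbb E|\theta|^2\to0$, the law and the mean of $U/T$ converge as stated.

Finally, in (15) take $0\le\chi\le1$, with $\chi=1$ on $[w^*/2,b']$ and $|\chi'|\le1$ beyond $b'$. Letting $b'\to\infty$ gives $\liminf\mathbb E\ell/\varepsilon\ge1$. Lemma 2 gives the reverse inequality. ∎

### D. Proofs of Theorem 2 and Proposition 1

*The edge in Theorem 2.* In the eigenbasis of $H$, the matrix $A_w$ splits into $2\times2$ blocks. For radius $\rho$ and $s=\rho/w$, the characteristic polynomial is

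$$m(z)=z^2-\big(1+\kappa-s(1-\gamma)\big)z+\kappa+s(\gamma-\kappa).$$

Direct substitution gives

$$m(1)=s(1-\kappa),\qquad m(-1)=2(1+\kappa)(1-s\mu_2),\qquad1-m(0)=(1-\kappa)(1-s\mu_1).$$

Both roots lie in the open unit disc exactly when these three quantities are positive. If one of them is negative, some root lies outside the closed disc. This gives $w^*$ and the instability below it.

We also have $\mu_2=(1-\kappa)(1-2\mu_1)/(2(1+\kappa))$. This decreases in $\mu_1$ and equals $\mu_1$ exactly when $\mu_1=(1-\kappa)/4$. The lower bound on $w^*$ follows, and our hypothesis excludes $\mu_1=\mu_2$.

If $\mu_2>\mu_1$, the only root of modulus one at $w^*$ is $-1$, and it is simple in its block. It moves with nonzero speed because $m(-1)$ has nonzero derivative in $w$.

If $\mu_1>\mu_2$, the critical roots are $e^{\pm i\omega}$, with

$$2\cos\omega=2-(1-\kappa)/\mu_1\in(-2,2).$$

Their squared modulus $m(0)$ has nonzero derivative in $w$. A triple product equals one only if $\omega=2\pi/3$, that is, $\mu_1=(1-\kappa)/3$. Hence the edge is regular in both cases.

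*The density in Theorem 2.* In block $j$ of the linear recursion, put $y=w\theta$ and $d=w(x/\rho-\theta)$. With a superscript $+$ denoting the next value,

$$y^+=y-s(y+\gamma d)+\xi,\qquad y^++d^+=y+\kappa d,\qquad\operatorname{Var}\xi=\sigma_j^2 .$$

Let $\bar\kappa=(1+\kappa)/2$. Stationarity of $\mathbb E(y+d)^2$, of $\mathbb E\,y(y+d)$ and of $\mathbb Ey^2$ gives, in that order,

$$\mathbb E[yd]=-\bar\kappa\,\mathbb Ed^2,$$

$$\mathbb Ey^2=\Big(\frac{(1-\kappa)\bar\kappa}s+(\gamma+\kappa)\bar\kappa-\gamma\kappa\Big)\mathbb Ed^2,$$

$$\sigma_j^2=(1-\kappa^2)(1-s\mu_1)(1-s\mu_2)\,\mathbb Ed^2 .$$

The contribution of this block to $\lambda(w)$ is therefore

$$\frac\rho{2w^2}\,\mathbb E\big[y^2+2\gamma yd+\gamma_2d^2\big]=\frac{\sigma_j^2\,(w+\mu_0\rho)}{4(w-\mu_1\rho)(w-\mu_2\rho)}=\frac{\sigma_j^2}4\Big(\frac\beta{w-\mu_1\rho}+\frac{1-\beta}{w-\mu_2\rho}\Big).$$

Summing over $j$ and integrating in (5) gives (10). ∎

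*Proof of Proposition 1.* Let $\bar w$ be the largest eigenvalue of $H/2-G$. The eigenvalues of $A_w$ are the roots of $\det P_w(z)$, where

$$P_w(z)=wz(z-1)I+z(H-G)+G .$$

Suppose $P_w(z)y=0$ for a complex unit vector $y$. Then $z$ is a root of $m$ with $\kappa=0$, $\rho=y^*Hy$ and $\gamma=y^*Gy/\rho<1/4$. The stability threshold of this polynomial is $y^*(H/2-G)y\le\bar w$. So $A_w$ is stable for $w>\bar w$, and at $w=\bar w$ its only eigenvalue of modulus one is $-1$.

For $w<\bar w$, the symmetric matrix $P_w(-1)=2(wI-H/2+G)$ has a negative eigenvalue. Since $P_w(z)$ is positive definite for large negative $z$, there is a root below $-1$. Thus $w^*=\bar w$, with instability below it.

Let $y$ be the unit null vector of $P_{\bar w}(-1)$. The corresponding simple eigenvalue of $P_w(z)$ has derivative $2$ in $w$ and derivative $y\cdot Gy-\bar w<0$ in $z$. So the root $-1$ is simple and crosses the circle transversally. No triple product equals one, and $I-\Gamma=(H-G)H^{-1}$ is invertible. ∎

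### E. Proof of Theorem 3

Measure all backlogs in units of $T$. Let $u_t=w_t(c+\theta_t)$ be the vector of link weights, and let $Z_t\ge0$ be the vector of unused link service.

Flow balance for the link totals gives $\mathbb E\ell+\mathbb E[c\cdot Z]=\varepsilon$. Relation (7) concerns only the algorithm, so $\mathbb E|\Theta|^2\le K\varepsilon$ still holds.

Suppose $\mathbb E|U|\le\delta T/\sqrt\varepsilon$. By Markov's inequality, with positive probability the following hold for $t=0,1,2$:

$$w_t\le K\delta/\sqrt\varepsilon,\qquad|\Theta_t|\le K\sqrt\varepsilon,\qquad|Z_t|\le K\varepsilon,$$

and the arrivals are within $K/\sqrt T$ of their means. Here $K$ does not depend on $\delta$. Take $\varepsilon\le\delta^2$ and $T\ge\delta^{-2}$.

On this event $|u_{t\perp}|=O(\delta)$, and each link total changes by $O(\delta)$ per slot. The weight of link 2 is its total, and the weight of link 1 is $c_1/c_2$ times that weight, up to $O(\delta)$. So the weight of link 1 also changes by $O(\delta)$ per slot.

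Let $D_t$ be the backlog of the first type minus that of the second. Then $|D_t|$ is twice the weight of link 1 minus its total, so $|D_t|$ changes by $O(\delta)$ per slot.

If the first type is served, then $D_t\ge0$ and $D_{t+1}=D_t-2p''+O(\delta)$. For small $\delta$ this forces $D_t=p''+O(\delta)$ and $D_{t+1}=-p''+O(\delta)$. Likewise, serving the second type forces $D_t=-p'+O(\delta)$ and $D_{t+1}=p'+O(\delta)$.

The two types are therefore served in turn in slots $0$ and $1$, and $|p'-p''|=O(\delta)$. This is false for a sufficiently small constant $\delta$. ∎
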